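# The Complexity of Linear Multiplicative Programming on Networks of Given Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a product of two positive affine functions over the flows of a network with binary-encoded capacities, together with two related fractional problems. For input length $N$, the problems are polynomially solvable at treewidth one, solvable in time $N^{O(\log N)}$ at treewidth two, and NP-hard on planar networks of treewidth three. Under the Exponential Time Hypothesis, time $N^{o(\log N)}$ is impossible even on outerplanar networks, so the middle case is neither polynomial nor NP-hard. Unconditionally, the largest number of vertices of a two-dimensional linear image of the flow polytope of a treewidth-two network with $m$ arcs is $m^{\Theta(\log m)}$.

**Key words:** linear multiplicative programming, network flow, series-parallel network, parametric linear programming, NP-hard, quasi-polynomial time.

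## 1. Introduction

This paper studies three problems whose feasible region is the set $\Omega$ of flows of a network:

$$
\begin{array}{lll}
(\mathrm{P1}) & (\mathrm{P2}) & (\mathrm{P3})\\
\text{minimize } x_1x_2\qquad & \text{minimize } x_1-1/x_2\qquad & \text{maximize } 1/x_1+1/x_2\\
\text{subject to } f\in\Omega, & \text{subject to } f\in\Omega, & \text{subject to } f\in\Omega.
\end{array}
$$

A network is a loopless directed multigraph with $m$ arcs, rational supplies, and finite rational lower and upper bounds of either sign. The functions $x_1,x_2$ are affine in $f$, have rational coefficients, and are positive on $\Omega$. Numbers are written in binary, and $N$ is the input length. Treewidth and planarity refer to the underlying simple graph. Treewidth at most two means that every block is series-parallel.

For general polyhedra, Matsui [17] proved that P1–P3 are NP-hard, answering a question of Pardalos and Vavasis [19]. The reduction uses linear systems without network structure, so it leaves open whether that structure helps. It does help for some low-rank nonconvex problems [16]. For example, uncapacitated concave-cost flow problems with fixed numbers of sources and nonlinear arcs are polynomially solvable [11, 21]. For P1 there are fully polynomial approximation schemes [10, 15].

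The standard exact method lists the vertices of the *outcome polygon* $(x_1,x_2)(\Omega)$ by parametric linear programming. For capacitated networks there may be exponentially many vertices [3, 20, 22]. For shortest paths, the worst-case number of parametric breakpoints is $m^{\Theta(\log m)}$ [4, 12, 18]. This remains true for planar graphs, but for series-parallel graphs the number is linear; see [9]. Polynomial bounds for finite-state problems on graphs of bounded treewidth [8] do not apply here, because the flow across a separator can take exponentially many values.

We determine the complexity of P1–P3 for every bound on the treewidth. The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3SAT with $v$ variables cannot be solved in time $O(2^{cv})$ [13].

| Treewidth | Complexity of P1, P2 and P3 |
|---|---|
| at most 1 | polynomial |
| at most 2 | time $N^{O(\log N)}$; under ETH, not $N^{o(\log N)}$, even for outerplanar networks |
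| at most $w$, for any $w\ge3$ | NP-hard, even for planar networks |

The main contribution is the pair of bounds in the middle row. Its upper bound extends to products of any fixed number of positive factors. The first row is elementary. The last combines Zadeh's networks [22], folding in the manner of Ben-Tal and Nemirovski [1], and Disser and Skutella's encoding of PARTITION by two perturbed counters [5]. Both reductions use large capacities, and we do not determine the complexity of the problems for unit capacities, as in the assignment problem.

Matsui's proof starts by calculating the square of a number with linear inequalities. The next section shows how to do this with flows.

## 2. Preliminaries

We say that a network with affine functions $x,y$ *squares* a finite set $S$ if

- every feasible flow satisfies $y\ge x^2$, and
- the values of $x$ at the feasible flows with $y=x^2$ are exactly the elements of $S$.

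Our networks are assembled from *gadgets*. A gadget has two terminals, and flow is conserved at all its other vertices. The *value* of a flow is the net amount sent from the first terminal to the second. Gadgets in series have equal values, and the values of gadgets in parallel add up. We need two standard devices.

*Bundles.* Let $\varphi$ be a convex piecewise linear function with $q$ pieces on a bounded interval. Take one arc whose flow is fixed at the left endpoint, and one parallel arc for each piece. The length of the piece is the capacity of its arc, and its slope is the unit cost. After a constant is added, every flow of value $v$ costs at least $\varphi(v)$, and some such flow costs exactly $\varphi(v)$. We call these $q+1$ arcs a *bundle for* $\varphi$.

*Scaling.* Multiplying all flows of a gadget by $\kappa\ne0$, with the corresponding change of bounds and coefficients, multiplies the value by $\kappa$. The graph and the quantities $x,y$ are unchanged.

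With treewidth three, a linear number of arcs suffices to square an exponentially large set.

THEOREM 2.1. *Let $\alpha_1,\dots,\alpha_n$ be positive integers with $\alpha_k>\alpha_1+\dots+\alpha_{k-1}$ for all $k$. In polynomial time one can construct a planar network of treewidth at most three, with $O(n)$ arcs, that squares $\{\pm\alpha_1\pm\dots\pm\alpha_n\}$.*

*Proof.* Let $Z_0$ be one arc with flow fixed at zero. Given $Z_{k-1}$ with terminals $c,d$, form $Z_k$ as follows. Add an arc $cd$ with flow fixed at $\alpha_k$. Add new terminals $a,b$, and arcs $ac,bc,da,db$ with bounds $[0,2\alpha_k]$.

Write $t_k$ for the value of $Z_k$, and put $z_k=t_{k-1}+\alpha_k$. Then

$$z_k=f_{ac}+f_{bc}=f_{da}+f_{db},\qquad t_k=f_{ac}-f_{da}.$$

Hence $|t_k|\le z_k$. Both $t_k=z_k$ and $t_k=-z_k$ are attainable whenever $|t_{k-1}|\le\alpha_k$.

Close $Z_n$ by a return arc with sufficiently wide bounds, and set

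$$x=t_n,\qquad y=\sum_{k=1}^n(2\alpha_kt_{k-1}+\alpha_k^2).$$

Since $t_0=0$,

$$y-x^2=\sum_{k=1}^n(z_k^2-t_{k-1}^2)-t_n^2=\sum_{k=1}^n(z_k^2-t_k^2)\ge0.$$

Equality means that $t_k=\pm(t_{k-1}+\alpha_k)$ for all $k$. By the hypothesis on the $\alpha_k$, every choice of these signs is feasible. The resulting values of $t_n$ are exactly the signed sums.

The graph consists of copies of $K_4$ glued successively along edges. It is therefore planar and has treewidth at most three. ■

This construction uses a copy of $K_4$ for each folding. Without $K_4$ we proceed differently. We append a whole block of digits in each step, at the price of doubling the network. The use of two copies to cancel an unwanted term resembles the constructions for shortest paths in [4, 18]. Here the information is carried by the amount of flow, which keeps the treewidth bounded.

THEOREM 2.2. *Let $D_1,\dots,D_r$ be nonempty sets of at most $L$ integers each. Let $g_j\le w_j$ be positive integers such that $D_j\subseteq[-w_j,w_j]$, distinct elements of $D_j$ differ by at least $g_j$, and $2000w_{j+1}\le g_j$ for $j<r$. Then an outerplanar network with $O(2^rL)$ arcs squares $D_1+\dots+D_r$. It can be constructed in time polynomial in $2^r$, $L$ and $\log w_1$.*

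*Proof.* Put $S_0=\{0\}$, $S_j=S_{j-1}+D_j$ and $g_0=2000w_1$. Consider $p'=\xi'+\delta'$ and $p''=\xi''+\delta''$, where $\xi',\xi''\in S_{j-1}$ and $\delta',\delta''\in D_j$. Induction on $j$ gives

$$|\xi'-\xi''|\le2|p'-p''|,\qquad\text{and}\qquad |p'-p''|\ge g_j\ \text{ if }p'\ne p''. \tag{1}$$

Indeed, if $\xi'\ne\xi''$, then $|\xi'-\xi''|\ge g_{j-1}\ge2000w_j$, whereas $|\delta'-\delta''|\le2w_j$.

We construct gadgets $H_j$, with value $u$ and affine functions $x,y$, that have two properties.

(i) Every feasible flow satisfies $|u|\le g_j/512$ and
$$y\ge x^2+ux+\frac{g_j}{32}\operatorname{dist}(x,S_j).$$

(ii) For every $p\in S_j$ and every $u$ with $|u|\le g_j/512$, some feasible flow of value $u$ has $x=p$ and $y=p^2+up$.

For $H_0$, take one arc with bounds $\pm g_0/512$, and let $x=y=0$.

Suppose that $H_{j-1}$ has been constructed, and denote its functions by $X,Y$. Write $D=D_j$, $g=g_j$, $w=w_j$ and $G=g_{j-1}$. Let $I(d)$ be the piecewise linear interpolant of $d^2$ at the points of $D$, defined on $\operatorname{conv}D$, and let

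$$T(z)=\max_{\delta\in D}(2\delta z-\delta^2)=z^2-\operatorname{dist}(z,D)^2 .$$

Both functions are convex and have at most $L$ pieces.

For $\theta\in\{0,1/4\}$, define a gadget $K_\theta$ in two steps. First put $H_{j-1}$ in series with a bundle for $s\mapsto\theta T(s/2)$ on $|s|\le G/512$, and call their common value $s$. Then add in parallel a bundle of value $-2d$, where $d\in\operatorname{conv}D$, for the cost $(1-\theta)I(d)$. The value of $K_\theta$ is $v=s-2d$. Put $x_K=X+d$, and let $y_K$ be $Y$ plus the costs of the two bundles.

The gadget $H_j$ is the series connection of

- an arc with bounds $\pm g/512$, carrying $u$;
- a copy of $K_{1/4}$, scaled so that $v=8u$;
- a copy of $K_0$, scaled so that $v=-6u$.

Its functions $x$ and $y$ are the averages of $x_K$ and $y_K$ over the two copies. In both copies $|v|\le g/64$.

To prove (ii), let $p=\xi+\delta$ with $\xi\in S_{j-1}$ and $\delta\in D$. In each copy choose $d=\delta$. Then $|s|=|2\delta+v|\le3w\le G/512$, so we can take $X=\xi$ and $Y=\xi^2+s\xi$. Moreover, $I(\delta)=\delta^2$ and $T(\delta+v/2)=\delta^2+\delta v$. With cheapest flows in the bundles, we obtain

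$$x_K=p,\qquad y_K=p^2+v(\xi+\theta\delta).$$

Averaging gives $y=p^2+4u(\xi+\delta/4)-3u\xi=p^2+up$.

To prove (i), first consider any feasible flow in one copy. Let $\xi\in S_{j-1}$ and $\delta\in D$ be nearest to $X$ and $d$, respectively. Put

$$E=|X-\xi|,\qquad e=|d-\delta|,\qquad p=\xi+\delta .$$

Between consecutive points of $D$, the difference $I(d)-d^2$ is the product of the distances to those points. Thus

$$I(d)\ge d^2+e\max(e,g/2),\qquad T(s/2)\ge\delta s-\delta^2=d^2-e^2+\delta v.$$

Since $\theta\le1/4$, the two bundles together cost at least $d^2+\theta\delta v+ge/4$. By induction, $Y\ge X^2+(2d+v)X+GE/32$. We also have $vX\ge v\xi-gE/64$ and $G/32-g/64\ge g/4$. Adding these estimates and using $|x_K-p|\le e+E$ gives

$$y_K\ge x_K^2+v(\xi+\theta\delta)+\frac g4|x_K-p|. \tag{2}$$

Mark the quantities of $K_{1/4}$ by one prime and those of $K_0$ by two. Let

$$\Delta=|p'-p''|,\qquad \sigma=|x_K'-p'|+|x_K''-p''|.$$

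Averaging (2) over the two copies yields

$$y-x^2-ux\ \ge\ \frac{(x_K'-x_K'')^2}{4}+\frac{g\sigma}{8}+u\bigl[(p'-x)+3(\xi'-\xi'')\bigr]. \tag{3}$$

The first two terms on the right sum to at least $g(\Delta+\sigma)/32$. If $\sigma\ge\Delta/2$, the second term alone suffices. Otherwise, (1) gives $\Delta\ge g$, and $|x_K'-x_K''|\ge\Delta/2$, so the first term is at least $g\Delta/16$.

Next, $|p'-x|\le(\Delta+\sigma)/2$, and (1) gives $|\xi'-\xi''|\le2\Delta$. The last term of (3) therefore has absolute value at most

$$\frac g{512}\Bigl(\frac{13}2\Delta+\frac12\sigma\Bigr)\le\frac g{64}(\Delta+\sigma).$$

Consequently,

$$y-x^2-ux\ge\frac g{64}(\Delta+\sigma)\ge\frac g{32}|p'-x|\ge\frac g{32}\operatorname{dist}(x,S_j),$$

which proves (i).

Now require conservation at the terminals of $H_r$, so that $u=0$. By (i) and (ii), the resulting network squares $S_r$.

Every $H_j$ can be drawn with its vertices on a line, its terminals at the ends, and its arcs as noncrossing arches above the line. Series connection preserves such a drawing, as does adding a bundle between the terminals. Hence the network is outerplanar. The numbers of arcs satisfy $m_j\le2m_{j-1}+O(L)$. Each level rescales existing data by fixed rational constants, which gives the stated construction time. ■

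We apply both theorems to the following NP-complete problem.

PARTITION

INSTANCE: Nonnegative integers $a_1,\dots,a_n$.

QUESTION: Is there a vector $\varepsilon\in\{-1,1\}^n$ with $\sum_i\varepsilon_ia_i=0$?

COROLLARY 2.3. *Given an instance of PARTITION, one can construct a feasible network with affine functions $x,y$ such that $y\ge x^2$ on $\Omega$ and the following hold. If the answer is yes, some flow has $y=x^2$. If the answer is no, every flow has $y\ge x^2+1$. The network can be taken to be either*

*(a) planar of treewidth at most three, constructed in polynomial time; or*

*(b) outerplanar with $2^{O(\sqrt n)}$ arcs, constructed in time $2^{O(\sqrt n)}$ times a polynomial in the length of the instance.*

*Proof.* Add zeros so that $n=r^2$, and index the numbers as $a_{ji}$, with $1\le j\le r$ and $0\le i<r$. Put

$$A=1+\sum a_{ji},\qquad g_j=2A\cdot2^{(r+12)(r-j)},\qquad w_j=2^rg_j,\qquad \beta_{ji}=2^ig_j .$$

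Let $S$ be the set of signed sums of the $\beta_{ji}$, and $S'$ the set of signed sums of the $\beta_{ji}+a_{ji}$. Each $\beta_{ji}$ exceeds the sum of all smaller ones by at least $g_j/2\ge A$. Thus different sign vectors give elements of $S$ at distance at least $2A$. Passing from $\beta$ to $\beta+a$ moves a signed sum by less than $A$. It follows that $S\cap S'\ne\emptyset$ exactly when the answer is yes.

Both lists, when sorted, satisfy the hypothesis of Theorem 2.1. Theorem 2.2 also applies to both, with $D_j$ the set of signed sums in block $j$ and $L=2^r$. Indeed, these sums lie in $[-w_j,w_j]$ and differ by at least $2g_j-2A\ge g_j$.

Take the disjoint union of networks that square $S$ and $S'$, with functions $x',y'$ and $x'',y''$. For the averages $x,y$ we have

$$y-x^2=\tfrac12\bigl(y'-(x')^2\bigr)+\tfrac12\bigl(y''-(x'')^2\bigr)+\tfrac14(x'-x'')^2 .$$

Hence the union squares $S\cap S'$.

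Finally, let $q$ be a common denominator of all the data, and replace $(x,y)$ by $(q^2x,q^4y)$. By total unimodularity, $x$ and $y$ are now integers at every vertex of $\Omega$. If the answer is no, then $y-x^2\ge1$ at every vertex. By concavity, this holds throughout $\Omega$. ■

## 3. Main Results

We begin with the lower bounds. To pass from $y-x^2$ to P1–P3, we use the substitutions of [17] with different constants. They do not alter the network.

Take a network from Corollary 2.3. From the arc bounds, compute an integer $M\ge4$ with $y\le M$ on $\Omega$, and put

$$z_\pm=y-\tfrac12+2M^2\pm2Mx .$$

Both functions are positive, because $|x|\le\sqrt M\le M/2$. Moreover,

$$z_+z_--4M^4=(y-\tfrac12)^2+4M^2(y-x^2-\tfrac12).$$

This expression is negative when $y=x^2$ and positive when $y\ge x^2+1$. With $\gamma=2M^2$, the answer to PARTITION is therefore yes exactly when some flow satisfies the equivalent inequalities

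$$z_+z_-\le\gamma^2,\qquad z_+-\frac1{z_-/\gamma^2}\le0,\qquad \frac1{z_++\gamma}+\frac1{z_-+\gamma}\ge\frac1\gamma .$$

These are threshold questions for P1, P2 and P3. Corollary 2.3(a) gives our first result.

THEOREM 3.1. *Problems P1, P2 and P3 are NP-hard on planar networks of treewidth at most three.*

Under ETH, PARTITION with $n$ numbers of $O(n)$ bits has no $2^{o(n)}$-time algorithm. This well-known fact follows from two others. First, by the sparsification lemma [14], 3SAT with $v$ variables and $c$ clauses has no $2^{o(v+c)}$-time algorithm under ETH. Second, the textbook reduction through SUBSET SUM produces $O(v+c)$ numbers of $O(v+c)$ bits.

For such instances, Corollary 2.3(b) gives input length $N=2^{O(\sqrt n)}$, so that $N^{o(\log N)}=2^{o(n)}$. This proves the second lower bound.

THEOREM 3.2. *Under ETH, none of P1, P2 and P3 can be solved in time $N^{o(\log N)}$ on outerplanar networks.*

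We turn to the matching upper bound. Let the network be feasible and have treewidth at most two. Let $\boldsymbol x=(x_1,\dots,x_k)$ be affine functions of the flow, where $k\ge2$. We will count the vertices of $\boldsymbol x(\Omega)$.

By subtracting a feasible flow and translating $\boldsymbol x$, we may assume that the supplies are zero and that $\boldsymbol x$ is linear. Circulations in different blocks are independent, and each block is a two-terminal series-parallel graph [6]. Connect the blocks in series, together with one more arc fixed at zero. This leaves $\boldsymbol x(\Omega)$ unchanged. The result is described by a binary tree whose leaves are arcs and whose inner nodes are series or parallel connections. We now write $m$ for the number of leaves.

Each node $a$ of the tree represents a gadget. Let $t_a$ be its value, and $\boldsymbol x_a$ the contribution of its arcs to $\boldsymbol x$. For a descendant $b$ of $a$, possibly equal to $a$, define the polytopes

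$$R(a)=\{(t_a,\boldsymbol x_a)\},\qquad R(a,b)=\{(t_b,t_a,\boldsymbol x_a-\boldsymbol x_b)\}.$$

Both range over the feasible flows of gadget $a$. We call these $O(m^2)$ polytopes *pieces*, and write $\boldsymbol t$ for their one or two value coordinates.

For $\lambda\in\mathbb R^{k-1}$, put $c_\lambda=x_k+\sum_{i<k}\lambda_ix_i$. For a piece $R$, or a finite subset of one, let $V_\lambda(R)$ be the set of points that uniquely minimize $c_\lambda-\boldsymbol h\cdot\boldsymbol t$ over $R$ for some vector $\boldsymbol h$. The next lemma shows that, for each fixed $\lambda$, few points matter, however large the capacities are.

LEMMA 3.3. *For every piece $R$ and every $\lambda$, we have $|V_\lambda(R)|\le2+2m(m+2)$.*

*Proof.* Let $F(\boldsymbol t)$ be the minimum of $c_\lambda$ over the points of $R$ with value coordinates $\boldsymbol t$. Distinct points of $V_\lambda(R)$ give distinct vertices of the epigraph of $F$, so we count those vertices.

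For $R(a)$, the function $F=F_a$ is convex and piecewise linear in one variable. A series connection adds two such functions, and a parallel connection takes their infimal convolution. In either case, the number of linear segments is at most the sum of the two numbers. Thus $F_a$ has at most as many segments as there are leaves below $a$.

For $R(a,b)$, move upward from $b$ to $a$. We start from $R(b,b)$, for which $F(t_b,t)=0$ on a segment of the line $t=t_b$. This epigraph has at most two vertices.At each step we attach a sibling gadget, with function $\varphi$. A series step adds $\varphi(t)$ to $F$. A parallel step takes an infimal convolution with $\varphi$ in the variable $t$. We perform the latter one segment of $\varphi$ at a time. Up to translation, each such operation adds a line segment to the epigraph in the sense of Minkowski sums.

At any stage, let $\psi$ be affine on a bounded interval, possibly a single point, and $+\infty$ elsewhere. We claim that

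$$t_b\mapsto\min_t\{F(t_b,t)+\psi(t)\}\quad\text{has at most }m+2\text{ vertices}. \tag{4}$$

To see this, eliminate the steps in reverse order. A series step adds $\varphi$ to the current function of one variable. A parallel step convolves that function with the reflection of $\varphi$. The final function is restricted to the range of $t_b$. It has at most $m+1$ segments, which proves (4).

Consider a series step. Away from the breakpoints and endpoints of $\varphi$, we add a locally affine function, so no new vertex arises. A vertex with $t=\tau$, where $\tau$ is a breakpoint or endpoint, is a vertex of the section $F(\cdot,\tau)$. By (4), there are at most $m+2$ of these for each $\tau$. A sibling with $s$ leaves has at most $s+1\le2s$ such values $\tau$.

Now consider adding a segment of slope $h$. Each old vertex gives at most two new vertices. It gives both only if the interior of its normal cone contains a linear function that is constant on the segment. In that case, it uniquely minimizes $F-h_0t_b-ht$ for some $h_0$. By (4), with $\psi(t)=-ht$ on a sufficiently large interval, at most $m+2$ vertices have this property.

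Thus a sibling with $s$ leaves increases the count by at most $2s(m+2)$. Summing over the siblings proves the lemma. ■

Next, we assemble the pieces in logarithmic depth, using the usual balancing of expressions [2]. We can obtain

- $R(a)$ from $R(a,b)$ and $R(b)$;
- $R(a,c)$ from $R(a,b)$ and $R(b,c)$;
- $R(e,b)$ from $R(b,b)$ and $R(b')$, when $b,b'$ are the children of $e$.

Call each of these operations a *join*. A join takes the pairs of points that satisfy at most one linear equation in their value coordinates. It adds their $\boldsymbol x$-coordinates and forms the new value coordinates linearly. The description is exact, because the flow inside a gadget may be replaced by any other feasible flow of the same value.

LEMMA 3.4. *Every piece can be obtained by joins of depth $O(\log m)$ from the pieces $R(b,b)$ and the pieces $R(a)$ with $a$ a leaf. These initial pieces are segments or points.*

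*Proof.* Define the size of a piece as the number of leaves contributing to its $\boldsymbol x$-coordinates.

Suppose that $R(a)$ has size $s\ge2$. Let $e$ be the lowest descendant of $a$ with more than $s/2$ leaves, and let $b,b'$ be its children. Three joins give $R(a)$ from $R(a,e)$, $R(b)$, $R(b')$ and $R(b,b)$. All of these have size at most $s/2$.

Suppose that $R(a,c)$ has size $s\ge1$. On the path from $a$ to $c$, let $e$ be the last node for which $R(a,e)$ has size at most $s/2$. Let $b$ be its child on the path and $b'$ its other child. Three joins give $R(a,c)$ from $R(a,e)$, $R(b,c)$, $R(b,b)$ and $R(b')$. The first three have size at most $s/2$. The last has size at most $s$, and is either initial or covered by the preceding paragraph.

Hence six levels of joins halve the size. ■

We now refine the parameter space once for each level, as in Gusfield's argument for paths [12].

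THEOREM 3.5. *For a network of treewidth at most two with $m\ge2$ arcs, the polytope $\boldsymbol x(\Omega)\subset\mathbb R^k$ has $m^{O(k\log m)}$ vertices. For $k=2$, there are outerplanar networks for which it has $m^{\Omega(\log m)}$ vertices.*

*Proof.* Every vertex uniquely minimizes some linear function with nonzero last coefficient. By applying the argument also with $-x_k$ in place of $x_k$, it suffices to count the unique minimizers of the functions $c_\lambda$.

For a vertex $p$ of a piece $R$, consider the polyhedron of pairs $(\lambda,\boldsymbol h)$ for which $p$ minimizes $c_\lambda-\boldsymbol h\cdot\boldsymbol t$. If it is nonempty, it has an interior, and there $p$ is the unique minimizer. Call $\lambda$ *generic* if it lies on the boundary of none of the projections of these polyhedra to the $\lambda$-space. Almost every $\lambda$ is generic. For generic $\lambda$, every vertex that is a minimizer for some $\boldsymbol h$ belongs to $V_\lambda(R)$.

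Let $R$ be a join of $R_1$ and $R_2$, and let $\lambda$ be generic. We claim that there is a set $C$ with

$$V_\lambda(R)\subseteq C\subseteq R,\qquad |C|=O(m^6), \tag{5}$$

which depends on $\lambda$ only through $V_\lambda(R_1)$ and $V_\lambda(R_2)$.

Let $p\in V_\lambda(R)$, and pull its exposing objective back to $R_1\times R_2$. Introduce an optimal Lagrange multiplier for the equation of the join, if there is one. The optimal pairs are then the points of a product $\Phi_1\times\Phi_2$ that satisfy the equation, where $\Phi_i$ is the face of $R_i$ minimizing some $c_\lambda-\boldsymbol h_i\cdot\boldsymbol t$. All these pairs map to $p$.

Choose a vertex of the set of optimal pairs. It is either a vertex of $\Phi_1\times\Phi_2$, or the only point of an edge that satisfies the equation. It is therefore determined by at most three points of $V_\lambda(R_1)\cup V_\lambda(R_2)$. Let $C$ consist of the images of all feasible pairs determined in this way. Lemma 3.3 gives (5).

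For every $\boldsymbol h$, some minimizer over $R$ belongs to $V_\lambda(R)$. Hence (5) implies $V_\lambda(R)=V_\lambda(C)$. For an initial piece, the same holds with $C$ its set of endpoints.

By Farkas' lemma, a point $p\in C$ lies outside $V_\lambda(C)$ exactly when some convex combination $\sum_i\mu_ip_i$ of other points of $C$ has the same value coordinates and no larger $c_\lambda$. We may use at most three points $p_i$, with affinely independent value coordinates. The weights $\mu_i$ then do not depend on $\lambda$. So $V_\lambda(C)$ is determined by the signs of $m^{O(1)}$ affine functions

$$\lambda\mapsto c_\lambda(p)-\sum_i\mu_ic_\lambda(p_i).$$

Suppose now that the parameter space has been divided, up to a null set, into convex cells with the following property: on the generic points of each cell, $V_\lambda$ is constant for every piece of depth less than $j$. On one such cell, the sets $C$ for all pieces of depth $j$ are fixed. The corresponding $m^{O(1)}$ hyperplanes divide the cell into $m^{O(k)}$ cells, which have the property for depth $j$ as well.

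By Lemma 3.4, we finish with $m^{O(k\log m)}$ cells. The piece at the root is $\{0\}\times\boldsymbol x(\Omega)$, so each cell yields one vertex. Every vertex to be counted is the unique minimizer for an open set of $\lambda$, and thus occurs. This proves the upper bound.

For the lower bound, take the outerplanar network that squares the set $S$ in the proof of Corollary 2.3. It has $O(4^r)$ arcs, and $|S|=2^{r^2}$. Its outcome polygon lies on or above the parabola $y=x^2$ and touches it at $|S|$ points. Each of these points is a vertex. ■

For fixed $k$, the vertices can be listed in time polynomial in their number and in $N$; for $k=2$, this is the method of Eisner and Severance [7]. Maintain the convex hull of the vertices found so far, and test each of its defining inequalities by a linear program over $\Omega$. If an inequality fails, lexicographic optimization produces a new vertex.

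On the positive quadrant, $x_1x_2$ is quasi-concave, $x_1-1/x_2$ is concave, and $1/x_1+1/x_2$ is convex. Hence each of P1–P3 has an optimum at a vertex of the outcome polygon. A product of $k$ positive factors is also quasi-concave.

If the treewidth is at most one, every cycle of the network consists of two parallel arcs. Each edge of $\Omega$ is parallel to a circulation on a single cycle. The outcome polygon therefore has $O(m^2)$ edge directions, and so $O(m^2)$ vertices. We have obtained the following algorithms.

THEOREM 3.6. *Problems P1, P2 and P3 are polynomially solvable on networks of treewidth at most one. On networks of treewidth at most two, they are solvable in time $m^{O(\log m)}N^{O(1)}$. For each fixed $k$, a bound of the latter form also holds for minimizing a product of $k$ positive affine functions.*

Under ETH, no NP-hard problem has a quasi-polynomial algorithm. Theorems 3.2 and 3.6 thus show that, under ETH, the problems at treewidth two are neither polynomially solvable nor NP-hard.

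Finally, the three cases exhaust every minor-closed class in which graphs can be glued along edges.

COROLLARY 3.7. *Let $\mathcal G$ be a class of simple graphs closed under taking minors and under gluing two graphs along an edge. For networks whose underlying simple graph belongs to $\mathcal G$, Problems P1, P2 and P3 are*

*(a) polynomially solvable if $K_3\notin\mathcal G$;*

*(b) solvable in time $N^{O(\log N)}$, and under ETH not in time $N^{o(\log N)}$, if $K_3\in\mathcal G$ and $K_4\notin\mathcal G$;*

*(c) NP-hard if $K_4\in\mathcal G$.*

*Proof.* In case (a), all graphs in $\mathcal G$ are forests.

In case (b), they have no $K_4$ minor and hence have treewidth at most two. Conversely, every graph of treewidth at most two is a subgraph of a graph formed by gluing triangles along edges, and so belongs to $\mathcal G$.

In case (c), the class contains all graphs formed by gluing copies of $K_4$ along edges, together with their subgraphs. These include the graphs of Corollary 2.3(a).

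The assertions now follow from Theorems 3.1, 3.2 and 3.6. ■
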